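# A Short Proof of the Success Bounds for Algorithmic Collective Action with Multiple Collectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In Algorithmic Collective Action (ACA), users edit their data together in order to influence a model trained on it. Battiloro, Greiner, Rancati, Nestor, Amezgar, and Dominici recently bounded the success of one collective when several act on the same classifier. Their six-step proof compares three margins on an event where six families of concentration inequalities hold at once. We give a two-step proof that needs neither that event nor a population margin. The lead of the target label in the training set and the collective's forecast of that lead have the same mean. Hence a feature with a non-negligible chance of being certified is classified as desired with high probability, and one two-sample comparison finishes the proof. The same argument gives the unplanting bound. We obtain both inequalities with their original constants, using only Hoeffding's inequality.

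## 1 Introduction

Learning systems depend on data supplied by the people they affect, and this dependence gives those people leverage. *Algorithmic Collective Action* studies what a group of users can achieve by editing its data in a coordinated way. Since editing has costs, the group would like a guarantee of success that it can evaluate from data.

Such guarantees take a common form. The collective *certifies* the features at which its estimated advantage is large, and it predicts that its test success will be at least the certified fraction of its own sample, up to sampling error. The difficulty is that one sample is used three times: it enters the training set, it selects the certified features, and it measures their frequency. Here, we show that this dependence can be handled by looking at one feature at a time.

**Related Works.** The model of ACA in classification, with the margin argument for suboptimal classifiers, is due to [5]. The work in [8] studied two collectives empirically, and [2, 7] gave population-level bounds for several collectives. The closest works to ours are [4] and [1]. The authors of [4] introduced the finite-sample bounds for a single collective. The authors of [1] extended them to multiple collectives, and it is their Theorems 3.1 and 4.1 that we reprove. From their proof we keep the conditioning on the other collectives and the idea of placing a non-random set between the certified features and the successful ones. A non-random set of plausible selections is also central to locally simultaneous inference [10]. Locating a mean through an event that is too likely to be a tail event is a classical device in random graph theory [3, 9].

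**Contribution.** We prove the planting theorem of [1], for both of its strategies, with two changes of method.

First, we take the non-random set to be the set of features whose *probability of being certified* exceeds the confidence parameter. It contains the certified features with high probability by its very definition. The proof in [1] instead builds its set from a population margin, which must then be compared with two empirical margins.

Second, we treat the lead of one label over another as a single sum of independent terms. The proof in [1] estimates the cells of the empirical distributions separately and carries the errors through the maxima over labels. We replace all of this by the equality of two means.

The unplanting theorem follows in the same way once the estimation split is held fixed. In both theorems, the failure probability drops from $\delta$ to $7\delta/20$.

## 2 Preliminaries and Setting

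We work in the setting of [1]. We omit the subscript $N$ used there, so all masses below are empirical.

**Population and Collectives.** The feature space $\mathcal X$ and the label space $\mathcal Y$ are finite, with $|\mathcal Y|\ge2$. A random user holds a feature–label pair with law $P_0$. The population contains $M$ disjoint collectives. We assume *neutrality*: given that a user belongs to any one collective, the user's pair still has law $P_0$.

**Training Set and Empirical Distribution.** The platform samples $N$ users independently, with pre-edit pairs $Z_i=(X_i,Y_i)$. Of these users, $n_d$ belong to collective $d$ and $n_0$ to no collective. Put $\alpha_d:=n_d/N$ for $0\le d\le M$. Collective $d$ applies a strategy $h_d$ to each of its pairs, which turns its empirical distribution $\hat P_d^{\mathrm{pre}}$ into $\hat P_d$. The strategy uses no data from outside that collective. With $\hat P_0$ the empirical distribution of the non-collective points, the platform observes

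$$
\hat P=\alpha_0\hat P_0+\sum_{d=1}^M\alpha_d\hat P_d ,
$$

where empty collectives are omitted. Success is measured on $N^{\mathrm{test}}$ fresh i.i.d. draws from $P_0$, with empirical distribution $\hat P^{\mathrm{test}}$. A superscript $X$ denotes a feature marginal.

**Definition 2.1** ($\varepsilon$-contamination-suboptimal classifier [1]). Let $0\le\varepsilon<1/2$. A classifier $\hat m$ is *$\varepsilon$-contamination-suboptimal* on $\mathcal X'$ under $\hat P$ if, for some probability measure $\nu$, the mixture $\hat Q=(1-\varepsilon)\hat P+\varepsilon\nu$ satisfies

$$
\hat Q(x,\hat m(x))\ge\hat Q(x,y)\qquad\text{for all }x\in\mathcal X',\ y\in\mathcal Y .
$$

This is the definition of [1], written with joint rather than conditional masses. We do not need its further requirement that $\mathcal X'$ lie in the support of $\hat P^X$.

**Further Setting Details.** As in [1], we fix a collective $c$, condition on the sizes $n_0,\dots,n_M$, and assume $n_c,n_0>0$. Sums over $d\ne c$ range over the other collectives and exclude $d=0$. The Hoeffding radius is

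$$
R_\gamma(k):=\sqrt{\frac{\log(1/\gamma)}{2k}} .
$$

We take $0<\delta<1$, since a guarantee with confidence $1-\delta$ is empty for larger $\delta$.

## 3 Signal Planting

Collective $c$ chooses a map $g_c:\mathcal X\to\mathcal X$, with image $\mathcal X_c^*$, and a target label $y_c^*$. Its success is

$$
\hat S_c:=\mathbb P_{x\sim\hat P^{\mathrm{test},X}}\bigl[\hat m(g_c(x))=y_c^*\bigr].
$$

For $x\in\mathcal X_c^*$, the prevalence of the signal is $\hat p_c^X(x):=\hat P_c^X(x)$, and the conflict terms are

$$
\begin{aligned}
\Delta_{c\to d}(x)&:=\max_{y\ne y_c^*}\bigl(\hat P_d(x,y)-\hat P_d(x,y_c^*)\bigr),\\
\Delta_{c,0}^{(n_c)}(x)&:=\max_{y\ne y_c^*}\bigl(\hat P_c^{\mathrm{pre}}(x,y)-\hat P_c^{\mathrm{pre}}(x,y_c^*)\bigr).
\end{aligned}
$$

**Feature-label Signal Planting Strategy.** The collective sets $h_c(x,y)=(g_c(x),y_c^*)$.

**Feature-only Signal Planting Strategy.** The collective fixes $x_{0,c}\notin\mathcal X_c^*$. It sets $h_c(x,y)=(g_c(x),y)$ if $y=y_c^*$, and $h_c(x,y)=(x_{0,c},y)$ otherwise.

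Let $K_c:=|\mathcal X_c^*||\mathcal Y|$ and $\tilde\delta:=\delta/(10K_c)$. We call $x\in\mathcal X_c^*$ *certified* if

$$
\begin{aligned}
&\alpha_c\bigl(\hat p_c^X(x)-2R_{\tilde\delta}(n_c)\bigr)-\sum_{d\ne c}\alpha_d\Delta_{c\to d}(x)-\alpha_0\Delta_{c,0}^{(n_c)}(x)\\
&\qquad-2\alpha_0\bigl(R_{\tilde\delta}(n_0)+R_{\tilde\delta}(n_c)\bigr)-\frac{\varepsilon}{1-\varepsilon}>0 .
\end{aligned}\tag{1}
$$

**Theorem 3.1** (Signal planting; Theorem 3.1 of [1]). *Assume neutrality. Let collective $c$ use either planting strategy, and let $\hat m$ be $\varepsilon$-contamination-suboptimal on $\mathcal X_c^*$ under $\hat P$. Then, with probability at least $1-7\delta/20\ge1-\delta$,*

$$
\hat S_c\ \ge\ \mathbb P_{x\sim\hat P_c^{\mathrm{pre},X}}\bigl[g_c(x)\text{ satisfies (1)}\bigr]-R_{\delta/4}(n_c)-R_{\delta/4}(N^{\mathrm{test}}).\tag{2}
$$

The proof is in Appendix A.2.

**Intuitive Interpretation.** The platform sees how far $y_c^*$ leads a rival label at $x$. The collective forecasts this lead by letting its own pre-edit data stand in for the non-collective data, and neutrality makes the forecast unbiased. The radii in (1) add up to exactly one deviation bound for the forecast plus one for the true lead. A given feature is therefore either unlikely to be certified or unlikely to be lost. Which case holds depends on distributions and not on the collective's sample, so reusing that sample does no harm.

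**On the Consistency of the Bound.** The proof works for any levels $\gamma,\beta\in(0,1)$ in place of $\tilde\delta$ and $\delta/4$, with failure probability at most $K_c\gamma+\beta$. Taking $M=1$ and $\gamma=\beta=\delta/(2+2|\mathcal X_c^*|+2K_c)$ gives the inequalities of Theorems 3.3 and 3.5 of [4], with their exact constants, for classifiers as in Definition 2.1.

## 4 Signal Unplanting

The collective now wants the classifier to avoid $y_c^*$, so its success is

$$
\hat S_c:=\mathbb P_{x\sim\hat P^{\mathrm{test},X}}\bigl[\hat m(g_c(x))\ne y_c^*\bigr].
$$

**Adaptive Strategy.** Independently of the data, the collective splits its sample into an estimation part of size $0<n_{e,c}<n_c$ and a holdout of size $k:=n_c-n_{e,c}$. Let $\hat P_c^{\mathrm{pre},E}$ and $\hat P_c^{\mathrm{pre},R}$ be their pre-edit empirical distributions. With ties broken by a fixed rule, the collective sets

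$$
y_c'(x):=\operatorname*{argmax}_{y\ne y_c^*}\hat P_c^{\mathrm{pre},E}(x,y),\qquad h_c(x,y):=\bigl(g_c(x),\,y_c'(g_c(x))\bigr).
$$

The conflict terms become

$$
\begin{aligned}
\Delta^{\mathrm{unp}}_{c\leftarrow d}(x)&:=\hat P_d(x,y_c^*)-\hat P_d(x,y_c'(x)),\\
\Delta^{\mathrm{unp},(k)}_{c,0}(x)&:=\hat P_c^{\mathrm{pre},R}(x,y_c^*)-\hat P_c^{\mathrm{pre},R}(x,y_c'(x)),
\end{aligned}
$$

and $x\in\mathcal X_c^*$ is certified if

$$
\begin{aligned}
&\alpha_c\bigl(\hat p_c^X(x)-2R_{\tilde\delta}(n_c)\bigr)-\sum_{d\ne c}\alpha_d\Delta^{\mathrm{unp}}_{c\leftarrow d}(x)-\alpha_0\Delta^{\mathrm{unp},(k)}_{c,0}(x)\\
&\qquad-2\alpha_0\bigl(R_{\tilde\delta}(n_0)+R_{\tilde\delta}(k)\bigr)-\frac{\varepsilon}{1-\varepsilon}>0 .
\end{aligned}\tag{3}
$$

**Theorem 4.1** (Signal unplanting; Theorem 4.1 of [1]). *Assume neutrality. Let collective $c$ use the adaptive strategy, and let $\hat m$ be $\varepsilon$-contamination-suboptimal on $\mathcal X_c^*$ under $\hat P$. Then, with probability at least $1-7\delta/20\ge1-\delta$,*

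$$
\hat S_c\ \ge\ \mathbb P_{x\sim\hat P_c^{\mathrm{pre},R,X}}\bigl[g_c(x)\text{ satisfies (3)}\bigr]-R_{\delta/4}(k)-R_{\delta/4}(N^{\mathrm{test}}).\tag{4}
$$

The proof is in Appendix A.2.

**Intuitive Interpretation.** Once its data are fixed, the estimation part behaves like one more outside collective: it adds the same constant to the forecast and to the true lead. The holdout then plays the role that the whole collective played in Section 3. In particular, the prevalence needs no separate estimate before conditioning, as it does in [1].

## 5 Conclusion

We derived the planting and unplanting bounds of [1] from one fact: a fixed feature cannot have both a non-negligible chance of being certified and a non-negligible chance of being lost. The argument never looks at what the other collectives are trying to do, so it also covers populations in which some plant and others unplant. Like [1], it assumes disjoint collectives and finitely many features, and we leave open how far these assumptions can be relaxed.

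## A Formal Setting and Proofs

### A.1 Formal Setting

**Sampling model.** The whole population and each collective have pre-edit law $P_0$, hence so do the non-collective users. In both proofs, we condition on which collective, if any, each sampled user belongs to, and on the data and edits of all collectives $d\ne c$. The measures $\hat P_d$ of those collectives are then constants. The pre-edit points of collective $c$, the non-collective points, and the test points are i.i.d. with law $P_0$. Below, $\mathbb P$ and $\mathbb E$ refer to this conditional law, and the theorems follow by averaging.

**Hoeffding's inequality** [6, Theorem 2]. If $T$ is a constant plus a sum of independent variables lying in intervals of lengths $r_i$, then $\mathbb P[\pm(T-\mathbb ET)\ge t]\le\exp(-2t^2/\sum_i r_i^2)$ for each sign and every $t>0$.

We use it when $T$ is a constant plus one or two independent averages, the $j$-th having $k_j$ independent terms in an interval of length $w_j$. Then $\sum_i r_i^2=\sum_j w_j^2/k_j$. The square of a sum of nonnegative numbers is at least the sum of their squares, so for each sign and each $\gamma\in(0,1)$,

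$$
\mathbb P\Bigl[\pm(T-\mathbb ET)\ge\sum_j w_jR_\gamma(k_j)\Bigr]\le\gamma.\tag{H}
$$

### A.2 Proofs

Write $\tau:=\varepsilon/(1-\varepsilon)$ and $R:=R_{\tilde\delta}$.

**Proof of Theorem 3.1.** Let $C\subseteq\mathcal X_c^*$ be the random set of certified features, and let $W:=\{x\in\mathcal X_c^*:\hat m(x)=y_c^*\}$.

*Step 1 (one feature).* We show that, for each $x\in\mathcal X_c^*$,

$$
\mathbb P[x\in C]>\tilde\delta\quad\Longrightarrow\quad\mathbb P[x\notin W]\le|\mathcal Y|\,\tilde\delta.\tag{5}
$$

Fix $y\ne y_c^*$, and put $\ell(Q):=Q(x,y_c^*)-Q(x,y)$ for any distribution $Q$. Under either strategy, every edited point of collective $c$ with feature $x$ has label $y_c^*$, so $\ell(\hat P_c)=\hat p_c^X(x)$. The true lead $V:=\ell(\hat P)$ and its forecast $U$ are

$$
\begin{aligned}
V&=\alpha_c\hat p_c^X(x)+\alpha_0\,\ell(\hat P_0)+\sum_{d\ne c}\alpha_d\,\ell(\hat P_d),\\
U&:=\alpha_c\hat p_c^X(x)+\alpha_0\,\ell(\hat P_c^{\mathrm{pre}})+\sum_{d\ne c}\alpha_d\,\ell(\hat P_d).
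\end{aligned}\tag{6}
$$

Both $\hat P_0$ and $\hat P_c^{\mathrm{pre}}$ have mean $P_0$, so $\mathbb EU=\mathbb EV$.

Up to an additive constant, $U$ is an average of $n_c$ terms in $[-\alpha_0,\alpha_c+\alpha_0]$. Likewise, $V$ is an average of $n_c$ terms in $[0,\alpha_c]$ plus an average of $n_0$ terms in $[-\alpha_0,\alpha_0]$. Their radii in (H) at level $\tilde\delta$ are, respectively,

$$
a:=(\alpha_c+2\alpha_0)R(n_c),\qquad b:=\alpha_cR(n_c)+2\alpha_0R(n_0).
$$

Two implications hold for every sample:

- If $x\in C$, then $U>\tau+a+b$. Indeed, the radii subtracted in (1) total $a+b$, and each conflict term is at least $-\ell$ of the corresponding distribution.
- If $\hat m(x)=y$, then $V\le\tau$. Indeed, Definition 2.1 gives $0\ge\ell(\hat Q)\ge(1-\varepsilon)V-\varepsilon$.

Suppose $\mathbb P[x\in C]>\tilde\delta$. Then $\mathbb EU>\tau+b$, since otherwise $x\in C$ would force $U>\mathbb EU+a$, which has probability at most $\tilde\delta$. As $\mathbb EV=\mathbb EU$, the event $\hat m(x)=y$ now forces $V<\mathbb EV-b$, which also has probability at most $\tilde\delta$. Summing over $y\ne y_c^*$ proves (5).

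*Step 2 (all features).* Consider the non-random set

$$
B:=\{x\in\mathcal X_c^*:\mathbb P[x\in C]>\tilde\delta\}.
$$

By definition, a feature outside $B$ lies in $C$ with probability at most $\tilde\delta$. By (5), a feature in $B$ lies outside $W$ with probability at most $|\mathcal Y|\tilde\delta$. Hence $C\subseteq B\subseteq W$, except with probability at most $K_c\tilde\delta=\delta/10$.

The frequencies of the event $g_c(X)\in B$ in the test sample and in the collective's pre-edit sample are independent averages of indicators with the same mean. By (H) applied to their difference, except with probability at most $\delta/4$,

$$
\mathbb P_{x\sim\hat P^{\mathrm{test},X}}[g_c(x)\in B]\ \ge\ \mathbb P_{x\sim\hat P_c^{\mathrm{pre},X}}[g_c(x)\in B]-R_{\delta/4}(n_c)-R_{\delta/4}(N^{\mathrm{test}}).
$$

Enlarging $B$ to $W$ on the left and shrinking it to $C$ on the right gives (2). The total failure probability is at most $\delta/10+\delta/4=7\delta/20$. ∎

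**Proof of Theorem 4.1.** Condition also on the split and on the points of the estimation part. This fixes $y_c'(\cdot)$ and leaves the holdout, non-collective, and test points i.i.d. with law $P_0$. Let $C$ be the set of features in $\mathcal X_c^*$ satisfying (3), and let $W:=\{x\in\mathcal X_c^*:\hat m(x)\ne y_c^*\}$.

*Step 1.* Fix $x\in\mathcal X_c^*$ and put $\ell(Q):=Q(x,y_c'(x))-Q(x,y_c^*)$. Again $\ell(\hat P_c)=\hat p_c^X(x)$. Define $V=\ell(\hat P)$ and $U$ by (6), with $\hat P_c^{\mathrm{pre},R}$ in place of $\hat P_c^{\mathrm{pre}}$, so that $\mathbb EU=\mathbb EV$.

The term $\alpha_c\hat p_c^X(x)$ is now a constant plus the holdout average of $\frac kN\mathbf 1\{g_c(X_i)=x\}$. The radii of $U$ and $V$ are therefore

$$
a:=\Bigl(\frac kN+2\alpha_0\Bigr)R(k),\qquad b:=\frac kN R(k)+2\alpha_0R(n_0).
$$

Since $kR(k)$ increases with $k$, we have $\frac kNR(k)\le\alpha_cR(n_c)$, so the radii subtracted in (3) total at least $a+b$. Each conflict term equals $-\ell$ of the corresponding distribution. Thus $x\in C$ implies $U>\tau+a+b$. Also, $x\notin W$ implies $\ell(\hat Q)\le0$, and hence $V\le\tau$.

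As before, $\mathbb P[x\in C]>\tilde\delta$ gives $\mathbb EV=\mathbb EU>\tau+b$, and then $\mathbb P[x\notin W]\le\tilde\delta$. So (5) holds.

*Step 2.* The second step of the previous proof applies unchanged, with the holdout of size $k$ in place of the collective's sample, and gives (4). ∎
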